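# A Short Proof of the Regret Bound for Chance-Sampling Variants of Counterfactual Regret Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual Regret Minimization (CFR) is often run with some of the chance events sampled instead of enumerated. Johanson, Bard, Lanctot, Gibson, and Bowling gave a probabilistic regret bound for four such variants, including Public Chance Sampling, by reduction to a general theorem on Monte Carlo CFR. We prove their bound directly, for finite games with perfect recall. The proof rests on (i) a telescoping identity for a difference of two products, which both decomposes the regret and bounds the size of an update, and (ii) a single weighted Euclidean norm on the whole regret table, which controls both regret matching and the sampling error. No earlier regret bound is assumed, and the only tail bound used is Markov's inequality. For failure probability $p$, the argument also replaces the factor $1+2/\sqrt{p}$ in their theorem by $1+1/\sqrt{p}$.

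**Categories and Subject Descriptors:** I.2.1 [Artificial Intelligence]: Games

**General Terms:** Algorithms, Theory

**Keywords:** Extensive games, regret minimization, Monte Carlo sampling

## 1. INTRODUCTION

Extensive games describe agents who act in turn while seeing only part of what has happened. In the two-player zero-sum case, an approximate Nash equilibrium can be found through self-play between regret minimizers. Counterfactual Regret Minimization (CFR) [11] does this with a separate learner at every decision, and Monte Carlo CFR (MCCFR) [9] lowers the cost of an iteration by giving those learners sampled values.

Johanson *et al.* [8] studied four ways of sampling chance events: **Chance Sampling (CS)**, **Opponent-Public Chance Sampling (OPCS)**, **Self-Public Chance Sampling (SPCS)**, and **Public Chance Sampling (PCS)**. Their Theorem 1 gives one regret bound for all four. Its proof checks the hypothesis of a general MCCFR theorem [10, Theorem 7], where most of the work is done. Farina, Kroer, and Sandholm [4] later simplified the analysis of MCCFR by separating the sampling error from the deterministic CFR bound. To reach the same theorem by their route, one must still prove that deterministic bound, apply the Azuma–Hoeffding inequality, and make the result uniform over the player's strategies.

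In this paper, we prove the theorem of Johanson *et al.* from the definitions. We work in their sampling model, for finite games with perfect recall, and obtain a slightly smaller constant. The proof treats the player's entire regret table as one vector, with a norm chosen so that a single bound on the length of an update is enough. Each update is orthogonal to the positive part of the table, and each sampling error is orthogonal in expectation to the earlier errors. The theorem follows by expanding two squares.

## 2. BACKGROUND

A finite **extensive game** is a tree of **histories** $h$, each a sequence of actions. We write $h\sqsubseteq h'$ when $h$ is a prefix of $h'$. A **terminal history** $z\in Z$ pays player $i$ the **utility** $u_i(z)$. At every other history, either a player or chance acts. The histories where chance acts form the set $\mathcal C$, and there action $a$ has probability $f_c(a|h)$. Player $i$'s histories are divided into **information sets** $I\in\mathcal I_i$, each with an action set $A(I)$. We assume **perfect recall**: all histories in $I$ have the same sequence of earlier information sets and actions of player $i$. In particular, no path meets an information set twice.

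A **strategy** $\sigma_i\in\Sigma_i$ gives a distribution $\sigma_i(I,\cdot)$ on each $A(I)$. A **profile** $\sigma=(\sigma_i,\sigma_{-i})$ has expected utility $u_i(\sigma)$. Let $\pi_i^\sigma(h)$ be the product of player $i$'s action probabilities along $h$, and let $\pi_{-i}^\sigma(h)$ be the product of all the others, including chance's. Let $\pi_i^\sigma(h,z)$ be player $i$'s product on the path from $h$ to $z$. By perfect recall, $\pi_i^\sigma(h)$ takes a common value $\pi_i^\sigma(I)$ on $I$.

Perfect recall also gives each $I\in\mathcal I_i$ an **action sequence**, the list of actions that player $i$ took before reaching it. Information sets with the same action sequence form a **group**, and $\mathcal B_i$ denotes the set of groups. The regret bound involves three constants [8, 9]:

$$M_i=\sum_{B\in\mathcal B_i}\sqrt{|B|},\qquad A_i=\max_{I\in\mathcal I_i}|A(I)|,\qquad \Delta_{u,i}=\max_{z,z'\in Z}|u_i(z)-u_i(z')|.$$

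Since the groups partition $\mathcal I_i$, we have $\sqrt{|\mathcal I_i|}\le M_i\le|\mathcal I_i|$.

### 2.1 Counterfactual Regret Minimization

Let $Z_I$ be the set of terminal histories with a prefix in $I$, and call that prefix $z[I]$. The **counterfactual value** of $I$ is

$$v_i(\sigma,I)=\sum_{z\in Z_I}u_i(z)\,\pi_{-i}^\sigma(z)\,\pi_i^\sigma(z[I],z).\tag{1}$$

Given profiles $\sigma^1,\sigma^2,\dots$, the **counterfactual regrets** on iteration $t$ are

$$r^t(I,a)=v_i(\sigma^t_{(I\to a)},I)-v_i(\sigma^t,I),$$

where $\sigma_{(I\to a)}$ plays $a$ at $I$ and follows $\sigma$ elsewhere. The quantity to be bounded is the **average overall regret**

$$R_i^T=\max_{\tau\in\Sigma_i}\frac1T\sum_{t=1}^T\big(u_i(\tau,\sigma_{-i}^t)-u_i(\sigma^t)\big).$$

### 2.2 Chance-Sampling Variants

We use the sampling model from the appendix of [8]. Fix a set $\mathcal D\subseteq\mathcal C$ of chance histories to be sampled. CS takes $\mathcal D=\mathcal C$, and PCS takes the public chance histories. OPCS adds the opponent's private chance histories to the public ones, while SPCS adds player $i$'s.

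On iteration $t$, an outcome is drawn for each $h\in\mathcal D$. The terminal histories that agree with these outcomes form the **block** $Q^t$. Conditional on the past, each $z$ belongs to $Q^t$ with probability

$$q(z)=\prod_{\substack{ha\sqsubseteq z\\ h\in\mathcal D}}f_c(a|h).$$

Draws on different branches of the tree need not be independent. The **sampled regrets** $\tilde r^t(I,a)$ are defined like $r^t(I,a)$, except that the sum in (1) is restricted to $Q^t$ and each term is divided by $q(z)$. Writing $\mathbb E_t$ for expectation conditional on everything before $Q^t$ is drawn, we therefore have

$$\mathbb E_t[\tilde r^t]=r^t.\tag{2}$$

(A history with $q(z)=0$ almost surely contributes to neither side.)

Player $i$ stores the **regret table** $X^t=\tilde r^1+\dots+\tilde r^t$, with $X^0=0$, and plays by **regret matching** [7]. That is, $\sigma_i^t(I,\cdot)$ is proportional to $X_+^{t-1}(I,\cdot)$, or uniform if that vector is zero. The subscript $+$ denotes the coordinatewise positive part.

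Throughout, $\sigma^t$ is the profile at which player $i$'s $t$th update is evaluated. We require only that $\sigma_{-i}^t$ be determined before $Q^t$ is drawn, so updates may be simultaneous or alternating. Like the theorem of [8], ours concerns regret. With alternating updates, passing from regret to exploitability involves a further term [3], which we do not study.

## 3. A NEW ANALYSIS OF THE SAMPLING VARIANTS

We first define the norm that the proof uses, and then state the theorem and outline the argument.

### 3.1 A Norm on Regret Tables

Give each information set the weight $w_I=\sqrt{|B|}$, where $B$ is its group. For tables $x$ and $y$ indexed by the pairs $(I,a)$, define

$$\langle x,y\rangle=\sum_{I\in\mathcal I_i}w_I\sum_{a\in A(I)}x(I,a)\,y(I,a),\qquad \|x\|^2=\langle x,x\rangle.$$

These weights balance two sums. Adding one weight per group gives $M_i$, which will bound the length of an update. Adding $1/w_I$ over all information sets also gives $M_i$, so the Cauchy–Schwarz inequality yields

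$$\sum_{I\in\mathcal I_i}\max_{a\in A(I)}|x(I,a)|\le\sqrt{M_i}\,\|x\|.\tag{3}$$

### 3.2 Theoretical Analysis

The following statement contains [8, Theorem 1], which has $2/\sqrt p$ in place of $1/\sqrt p$. The complete proof appears in the appendix.

**THEOREM 1.** *In a finite extensive game with perfect recall, let player $i$ use CS, OPCS, SPCS, or PCS, or more generally the update of Section 2.2 with any $\mathcal D\subseteq\mathcal C$. For each $T\ge1$ and $p\in(0,1]$, with probability at least $1-p$,*

$$R_i^T\le\left(1+\frac1{\sqrt p}\right)\frac{\Delta_{u,i}M_i\sqrt{A_i}}{\sqrt T}.$$

The proof has three steps.

**One identity.** The gain from changing strategy is a weighted sum of counterfactual regrets. At a single terminal history, this is the telescoping formula for a difference of two products. By linearity, it holds for true and sampled regrets alike.

**The length of an update.** We apply the same identity to two strategies, which take the best and the worst actions throughout one group. Their sampled payoffs differ by at most $\Delta_{u,i}$. This bounds all of the group's sampled regrets together, and gives $\|\tilde r^t\|^2\le\Delta_{u,i}^2A_iM_i$.

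**Two squares.** On each iteration, the squared norm of the positive part of the table grows by at most this amount. So does the expected squared norm of the accumulated sampling error. By (3), these two norms bound the regret against all strategies at once.

## 4. COMPARISON WITH EARLIER PROOFS

Several of our ingredients are known. The regret decomposition is due to Zinkevich *et al.* [11]. An exact form appears in Gibson *et al.* [5], and Bai *et al.* [1, Lemma E.1] obtain a version by telescoping between strategies. The squared-norm argument for regret matching goes back to Blackwell [2] and Hart and Mas-Colell [7]. The groups, the constant $M_i$, and the use of second moments for the sampling error come from Lanctot *et al.* [9, 10], and the role of variance was developed in [6]. Viewing a sample as a game with forced chance outcomes is the device used in [8], and the range of the sampled payoff is the parameter used in [4]. Our contribution is to carry out the whole argument in one weighted norm, and to derive the bound on an update from the decomposition itself.

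**The original proof.** Johanson *et al.* rely on the general MCCFR theorem and on a separate lemma about sums of reach probabilities [10, Theorem 7 and Lemma 16]. The general theorem in turn combines the regret decomposition, regret matching bounds at the individual information sets, and an analysis of the sampling error. Our proof needs no lemma on reach probabilities and has no local regret bounds to recombine. Its sampling error analysis is the single line (8), which reuses the estimate already needed for regret matching.

**The concentration proof.** The simplest earlier analysis that we know is that of Farina *et al.* [4]. It takes the regret bound for deterministic CFR as given. Its Proposition 1 then applies the Azuma–Hoeffding inequality to the regret against a strategy fixed in advance. The maximizing strategy in $R_i^T$ depends on the samples, so a further step is needed, such as a union bound over all pure strategies. Our proof uses neither that inequality nor a union bound. It also proves the deterministic bound along the way: when $\mathcal D=\emptyset$, the sampling error vanishes and (9) gives $R_i^T\le\Delta_{u,i}M_i\sqrt{A_i/T}$. The whole argument is thus a short proof of the result that [4] assumes, together with line (8) and Markov's inequality. The concentration route does give a better dependence on $p$ as $p\to0$, which the theorem of [8] does not require.

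## 5. CONCLUSION

We gave a self-contained proof of the regret bound for CS, OPCS, SPCS, and PCS in finite games with perfect recall, with a slightly smaller constant than the original. Sampling enters through just two facts: the sampled regrets are unbiased, and the sampled payoffs of any two strategies differ by at most $\Delta_{u,i}$. Like the original, our bound does not distinguish among the four variants. The variance terms in (8), which we bound only in the worst case, are a natural place to look for such a distinction.

## APPENDIX

**Proof of Theorem 1.** Write $\Delta=\Delta_{u,i}$ and $K=\Delta^2A_iM_i$. In the first two steps, fix an iteration $t$ and write $\sigma$ for $\sigma_i^t$.

**Step 1: One identity.** For any function $g:Z\to\mathbb R$ and any $\tau\in\Sigma_i$, define

$$U_g(\tau)=\sum_{z\in Z}g(z)\,\pi_i^\tau(z),\qquad r_g(I,a)=\sum_{z\in Z_I}g(z)\Big(\pi_i^{\sigma_{(I\to a)}}(z[I],z)-\pi_i^\sigma(z[I],z)\Big).$$

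We claim that

$$\sum_a\sigma(I,a)\,r_g(I,a)=0\quad\text{for every }I\in\mathcal I_i,\tag{4}$$

$$U_g(\tau)-U_g(\sigma)=\sum_{I\in\mathcal I_i}\pi_i^\tau(I)\sum_a\tau(I,a)\,r_g(I,a).\tag{5}$$

Both claims are linear in $g$, so let $g$ be the indicator of one terminal history. Let $(I_1,a_1),\dots,(I_m,a_m)$ be player $i$'s decisions along it, and put $\alpha_k=\sigma(I_k,a_k)$ and $\beta_k=\tau(I_k,a_k)$. Then

$$r_g(I_k,a)=\big(\mathbf 1[a=a_k]-\alpha_k\big)\,\alpha_{k+1}\cdots\alpha_m,$$

and $r_g$ vanishes at all other information sets. This gives (4), and turns (5) into the telescoping sum

$$\beta_1\cdots\beta_m-\alpha_1\cdots\alpha_m=\sum_{k=1}^m\beta_1\cdots\beta_{k-1}\,(\beta_k-\alpha_k)\,\alpha_{k+1}\cdots\alpha_m.$$

We use the claim for two functions. For $g(z)=u_i(z)\pi_{-i}^{\sigma^t}(z)$, we have $r_g=r^t$ and $U_g(\tau)=u_i(\tau,\sigma_{-i}^t)$. For $\tilde g$ equal to $g/q$ on $Q^t$ and zero elsewhere, we have $r_{\tilde g}=\tilde r^t$. Passing from $g$ to $\tilde g$ replaces each factor $f_c(a|h)$ with $h\in\mathcal D$ by $1$ if $a$ was drawn and by $0$ otherwise. Hence $U_{\tilde g}(\tau)$ is the expected utility of $(\tau,\sigma_{-i}^t)$ when chance is forced to play the drawn outcomes, and any two of its values differ by at most $\Delta$.

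**Step 2: The length of an update.** Fix a group $B$ with action sequence $(b_1,\dots,b_k)$. Define two strategies $\tau$ and $\tau'$ as follows.

- Where the action sequence is $(b_1,\dots,b_j)$ with $0\le j<k$, both play $b_{j+1}$ if it is available.
- At $I\in B$, $\tau$ plays an action maximizing $\tilde r^t(I,\cdot)$, and $\tau'$ plays one minimizing it.
- In all other cases, both follow $\sigma$.

Apply (5) with $\tilde g$ to each strategy and subtract. Information sets with fewer than $k$ earlier actions of player $i$ cancel, because $\tau$ and $\tau'$ agree there and at their predecessors. Each $I\in B$ has $\pi_i^\tau(I)=\pi_i^{\tau'}(I)=1$. All remaining information sets contribute zero by (4). With $d_I=\max_a\tilde r^t(I,a)-\min_a\tilde r^t(I,a)$, we obtain

$$\sum_{I\in B}d_I=U_{\tilde g}(\tau)-U_{\tilde g}(\tau')\le\Delta.$$

By (4), zero lies between the minimum and maximum of $\tilde r^t(I,\cdot)$, so $|\tilde r^t(I,a)|\le d_I$. Therefore

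$$\|\tilde r^t\|^2\le\sum_{B\in\mathcal B_i}\sqrt{|B|}\,A_i\sum_{I\in B}d_I^2\le\sum_{B\in\mathcal B_i}\sqrt{|B|}\,A_i\Delta^2=K.\tag{6}$$

**Step 3: Two squares.** Under regret matching, $X_+^{t-1}(I,\cdot)$ is a multiple, possibly zero, of $\sigma_i^t(I,\cdot)$. Thus $\langle X_+^{t-1},\tilde r^t\rangle=0$ by (4). Since $(x+y)_+\le|x_++y|$ for real $x$ and $y$,

$$\|X_+^t\|^2\le\|X_+^{t-1}+\tilde r^t\|^2=\|X_+^{t-1}\|^2+\|\tilde r^t\|^2\le\|X_+^{t-1}\|^2+K.\tag{7}$$

Let $N^t=\sum_{s=1}^t(r^s-\tilde r^s)$ be the accumulated sampling error, with $N^0=0$. Expanding its square and using (2) and (6),

$$\mathbb E_t\|N^t\|^2=\|N^{t-1}\|^2+\big(\mathbb E_t\|\tilde r^t\|^2-\|r^t\|^2\big)\le\|N^{t-1}\|^2+K.\tag{8}$$

It follows that $\|X_+^T\|^2\le TK$ and $\mathbb E\|N^T\|^2\le TK$.

Finally, sum (5) for the true regrets over $t=1,\dots,T$. In every coordinate, $\sum_t r^t=X^T+N^T\le X_+^T+N^T$. For every $\tau$, we have $0\le\pi_i^\tau(I)\le1$, and $\tau(I,\cdot)$ is a distribution. So, by (3),

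$$T R_i^T\le\sum_{I\in\mathcal I_i}\max_a\big|(X_+^T+N^T)(I,a)\big|\le\sqrt{M_i}\,\Big(\sqrt{TK}+\|N^T\|\Big).\tag{9}$$

By Markov's inequality, $\|N^T\|^2\le TK/p$ with probability at least $1-p$. On that event,

$$R_i^T\le\left(1+\frac1{\sqrt p}\right)\sqrt{\frac{M_iK}{T}}=\left(1+\frac1{\sqrt p}\right)\frac{\Delta_{u,i}M_i\sqrt{A_i}}{\sqrt T}.\qquad\square$$
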